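# Coordinate-wise learning rate control and the optimal descent rate of stochastic gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control formulation of Li, Tai and E, each coordinate of stochastic gradient descent has its own learning rate, subject to a common maximum. For a diagonal Hessian the maximum is optimal throughout the descent phase, and the descent rate is the smallest eigenvalue. We show that off-diagonal entries, however small, can change this answer. Lowering some of the learning rates for a bounded time can raise the descent rate to the *mean* eigenvalue, which no schedule can exceed. We characterize the irreducible Hessians for which this happens. They include Gaussian least squares problems with high probability, and there the overhead is polynomial. We also find the limiting optimal rate for every connected pattern of weak couplings.

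## 1 Introduction

Consider minimizing $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ by stochastic gradient descent (SGD) with one learning rate per coordinate,

$$x_{k+1}=x_k-\eta\,U_k\nabla f_{\gamma_k}(x_k).\tag{1}$$

The indices $\gamma_k$ are independent and uniform, $\eta$ is the largest permitted learning rate, and $U_k$ is a non-random diagonal matrix with entries in $[0,1]$.

Li, Tai and E (2017) treat the choice of $U$ as an optimal control problem for a diffusion approximation of (1), their stochastic modified equation (SME). They solve it for a one-dimensional quadratic. The solution keeps the maximum learning rate until descent gives way to fluctuations, and then decays like $1/t$. In higher dimensions they approximate the Hessian by a diagonal matrix and apply this policy to each coordinate.

Is the maximum learning rate still best for descent when the Hessian is not diagonal? One would expect so. It gives the largest instantaneous decrease of the loss, and no constant matrix $U$ or scalar schedule has a better descent rate. The usual way to accelerate by step sizes is to take long steps, and the constraint excludes them.

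In this work we show that the answer is often no. Short steps along different coordinates do not commute, and they can be combined into an exact rotation of the error, up to a scalar factor. Each slow direction can then take its turn as a fast one. We determine when this is possible and what it gains, and we bound the time it takes.

**Notation.** Throughout, $d\ge2$ and $H$ is symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. We set $s_\ell=\lambda_1+\dots+\lambda_\ell$, $\bar\lambda=s_d/d$ and $\kappa=\lambda_d/\lambda_1$. The correlation matrix of $H$ is $\hat H_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$. We write $|x|_H^2=x^THx$, with operator norm $\|\cdot\|_H$. A symmetric matrix is *irreducible* if the graph of its nonzero off-diagonal entries is connected.

## 2 The Descent Control Problem

Let $f(x)=\frac12x^THx$ and let the gradient noise have constant covariance $\Sigma$. The SME for (1), with $t=k\eta$, is

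$$dX_t=-U_tHX_t\,dt+U_t(\eta\Sigma)^{1/2}dW_t,\qquad X_0=x_0 .$$

A *schedule* is a measurable function $U_t=\operatorname{diag}(u_1(t),\dots,u_d(t))$ with $0\le u_i\le1$. Its *transition matrix* solves $\dot\Phi_t=-U_tH\Phi_t$, $\Phi_0=I$. Every schedule satisfies (see App. E)

$$f(\Phi_Tx_0)\le\mathbb Ef(X_T)\le f(\Phi_Tx_0)+\tfrac14\eta d\|\Sigma\|.\tag{2}$$

The length of the descent phase is therefore decided by how quickly $\Phi_T$ can be made small.

**Definition 1.** The *optimal descent rate* and the *optimal descent time* are

$$\rho(H)=\sup_{T>0,\,U}\ -\frac1T\log\|\Phi_T\|_H,\qquad T(\varepsilon)=\inf\{T:\|\Phi_T\|_H\le\varepsilon\text{ for some schedule}\}.$$

A schedule can be repeated, so $\rho$ is also the supremum of the asymptotic rates, in any norm. The choice $U=I$ has rate $\lambda_1$. This is optimal among scalar schedules, and among all schedules if $H$ is diagonal. It is also optimal among constant schedules, because $H^{1/2}UH^{1/2}\preceq H$.

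The general answer depends on a sign condition. For $J\subset\{1,\dots,d\}$, let $P_J$ be the linear map that freezes the coordinates in $J$ and minimizes $f$ over the others.

**Definition 2.** Level $\ell\in\{1,\dots,d-1\}$ is *frustrated* if there are sets $J_0,J_1,\dots,J_m$ with $|J_0|=\ell$ such that

$$\det\big[(P_{J_m}\cdots P_{J_1}P_{J_0})_{J_0,J_0}\big]<0.\tag{3}$$

The matrix $H$ is *totally frustrated* if every level is frustrated.

For $\ell=1$, this says that partial minimizations can carry a coordinate across its optimal value, even when the other coordinates start in equilibrium with it. The minor in (3) depends only on $\hat H$. Simple sufficient tests are given in App. A.

**Informal Statement of Theorem 1.** *Let $H$ be irreducible. Then $\rho(H)\le\bar\lambda$, with equality if and only if $H$ is totally frustrated. In that case*

$$T(\varepsilon)=\frac{\log(1/\varepsilon)}{\bar\lambda}+O\Big(\frac1{\lambda_1}\Big),$$

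*where the implied constant depends only on $\hat H$. A schedule designed for one given initial point attains the rate $\lambda_d$.*

App. B contains the formal statement, including a polynomial bound on the constant, and the proof. At the maximum learning rate the corresponding time is $\log(1/\varepsilon)/\lambda_1$. Under optimal control, the smallest eigenvalue thus contributes only an additive term.

The schedule has a simple form. Total frustration lets us realize $\theta R$ as a transition matrix, where $0<\theta\le1$ and the rotation $R$ permutes the eigenvectors cyclically up to sign. We alternate this with runs of length $\tau$ at the maximum learning rate. After $d$ rounds,

$$(\theta Re^{-\tau H})^d=\pm\theta^de^{-\tau\operatorname{tr}H}I.\tag{4}$$

The time spent below the maximum learning rate does not depend on $\tau$.

## 3 The Dynamics of Controlled Descent

### 3.1 A Solvable Example

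Take $d=3$, $z=(\delta x_1,x_2,x_3)$ with small $\delta>0$, and

$$f=\tfrac12(z_1^2+z_2^2+z_3^2)+\tfrac12(z_1+z_2+z_3)^2 .$$

The maximum learning rate gives the rate $\lambda_1\le2\delta^2$.

Suppose that initially $z_3=\zeta\ne0$. If we freeze the third coordinate, then $z_1$ and $z_2$ approach $-\zeta/3$. If we next freeze only the second, then $z_1$ approaches a value near $\zeta/9$. So $z_1$ crosses zero at a finite time, and we freeze it there permanently. The remaining Hessian has eigenvalues $1$ and $3$. From then on the error decays at rate at least $1$, whatever the value of $\delta$.

The same calculation gives $(P_{\{2\}}P_{\{3\}}P_{\{1\}})_{11}=-1/27$, so level 1 is frustrated. Our schedule used the initial point. The next theorem gives $\rho(H)\ge(\lambda_1+\lambda_2)/2\ge1/2$ without using it.

### 3.2 Nearly Diagonal Hessians

Call a symmetric matrix $B$ *balanced* if $DBD$ has nonnegative off-diagonal entries for some diagonal matrix of signs $D$.

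**Theorem 2.**

*(a) If $H$ is irreducible, $\ell\le d$, and levels $1,\dots,\ell-1$ are frustrated, then $\rho(H)\ge s_\ell/\ell$.*

*(b) If $-H$ is balanced, then $\rho(H)=\lambda_1$.*

*(c) Let $A$ be positive diagonal, and let $B$ be symmetric and irreducible with zero diagonal. As $\epsilon\downarrow0$, $\rho(A+\epsilon B)$ converges to the mean of the $\ell$ smallest diagonal entries of $A$, where $\ell$ is given by the first applicable row below.*

| Coupling | $\ell$ |
|---|---|
| $-B$ is balanced | $1$ |
| the graph of $B$ is a cycle | $2$ |
| $B$ is balanced | $d-1$ |
| all other cases | $d$ |

*In the last case $A+\epsilon B$ is totally frustrated for all small $\epsilon>0$.*

The proof is in App. C. Since $\rho(A)$ is the smallest diagonal entry of $A$, the optimal rate is in general discontinuous at diagonal Hessians. The size of the jump depends on $B$ only through its signs.

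### 3.3 Random Least Squares

A natural setting for the diagonal approximation is regression with independent features, where the population Hessian is exactly diagonal. Sampling error alone makes the empirical Hessian totally frustrated.

**Theorem 3.** *Let $H=\frac1n\sum_{i=1}^nz_iz_i^T$, where $n\ge d$, the $z_i\sim\mathcal N(0,A)$ are independent, and $A$ is any positive diagonal matrix. With probability at least $1-Cd^{-1/2}\log d$, the matrix $H$ is irreducible and totally frustrated, and for all $0<\varepsilon<1$,*

$$0\le T(\varepsilon)-\frac{\log(1/\varepsilon)}{\bar\lambda}\le\frac{(d+\log n)^C}{\lambda_1}.$$

*Here $C$ is an absolute constant.*

The proof is in App. D. For $A=I$ and $n=d$, we have $\bar\lambda\to1$ while $\lambda_1$ is of order $d^{-2}$ (Edelman, 1988). The optimal rate then exceeds that of the maximum learning rate by a factor of order $d^2$.

## 4 Learning Rate Adjustment for SGD

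We now return to the iteration (1). The results of this section are proved directly in App. E, without a diffusion approximation. We assume that each $\nabla f_i$ is Lipschitz.

### 4.1 Quadratic Objectives

**Theorem 4.** *Let $f(x)=\frac12x^THx$ with $H$ irreducible and totally frustrated, and let $c=c(\hat H)$ be the constant of Thm. 1.*

*(a) Let $0<\eta\le1/\lambda_d$ and $k>k_0:=c/(\eta\lambda_1)$. Then*

$$\det(I-\eta H)^{k/d}\le\min_{U_0,\dots,U_{k-1}}\big\|(I-\eta U_{k-1}H)\cdots(I-\eta U_0H)\big\|_H\le\det(I-\eta H)^{(k-k_0)/d}.$$

*(b) Fix a sufficiently large $K$. Let $t^*$ be the least value of $k\eta$ for which one schedule gives $\mathbb Ef(x_k)\le K\eta$ for all $|x_0|_H\le1$. As $\eta\to0$,*

$$t^*=\frac1{2\bar\lambda}\log\frac1\eta+O(1).$$

*If the schedule need only serve one given $x_0\ne0$ in this ball, $\bar\lambda$ is replaced by $\lambda_d$. If it must serve the whole ball and be scalar, $\bar\lambda$ is replaced by $\lambda_1$.*

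**Remark 1.** Part (a) describes full-gradient descent. With $\eta=1/(2\lambda_d)$ it gives $O(c\kappa+d\log(1/\varepsilon))$ iterations. With $\eta=1/\lambda_d$, a single schedule reaches the exact minimizer from every initial point in $\lfloor c\kappa\rfloor+1$ iterations, although no step size exceeds $1/\lambda_d$.

### 4.2 General Objectives

**Theorem 5.** *Let $f$ be $C^2$ and strongly convex with minimizer $x_*$. Put $H=\nabla^2f(x_*)$ and $\sigma_*=\max_i|\nabla f_i(x_*)|$. For every $0<r<\rho(H)$ and all sufficiently small $\eta$ there is a periodic schedule, independent of $x_0$, such that*

$$\mathbb Ef(x_k)-f(x_*)\le Ce^{-2rk\eta}+C\eta\sigma_*^2\qquad\text{for all }k\ge0.$$

*The constant $C$ is independent of $\eta$ and $k$, and is uniform for $x_0$ in bounded sets.*

**Remark 2.** As in the original control problem, the objective is given, and our schedules are computed from $H$. The theorems determine what learning rate control can achieve. They do not provide a black-box optimizer, and so they do not conflict with oracle lower bounds.

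## 5 Related Work

The control problem and the transition time $t^*$ come from Li, Tai and E (2017). Coordinate-wise policies based on a diagonal quadratic model also appear in Schaul et al. (2013). Wu et al. (2018) show that greedy scalar schedules can be poor in the presence of noise. Bordelon and Mori (2026) derive optimal scalar schedules for a random feature model. Scalar schedules do not mix eigendirections, so the effect studied here is absent from these settings.

Acceleration by scalar step sizes goes back to Young (1953); see Altschuler and Parrilo (2026) for recent developments. It needs only bounds on the spectrum, but it relies on steps much longer than $1/\lambda_d$. Optimal constant diagonal preconditioners are studied by Qu et al. (2022). Under our constraint, both classes of methods are limited to the rate $\lambda_1$.

The value $\operatorname{tr}H/d$ is familiar when a rotational drift or noise may be *added* to a linear system (Arnold et al., 1983; Hwang et al., 1993; Lelièvre et al., 2013). Here every available vector field is the gradient flow with some coordinates slowed down, and the rotation has to be built from these. The averaging in (4) also underlies the work of Bochi and Morris (2015) on discontinuities of the lower spectral radius. They express its limit inferior under general perturbations of the matrix set through the first index of domination. Thm. 2 has a similar form, but we work within a fixed, structured set of matrices.

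The closest work on controllability is the theory of semigroups with interior of San Martin and Tonelli (1995). From it, Castelani et al. (2021) derived a controllability criterion in terms of invariant cones in exterior powers. The qualitative equivalence (i)⇔(ii) in Thm. 1 is an instance of their criterion, and the use of permutation matrices in Lemma 4 is an idea from that theory. We give a direct proof, which also bounds the control time polynomially. Lemma 1 is a quantitative form of the argument of Krener (1974). Lemma 3 inserts elements in general position, as in Abels et al. (1995). Sign patterns of compound matrices like those in App. C occur in the theory of $k$-positive systems (Weiss and Margaliot, 2021).

We have not found earlier work on the optimal rate of bounded coordinate-wise schedules for non-diagonal Hessians.

## 6 Conclusion and Outlook

When coordinates are coupled, the maximum learning rate need not give the fastest descent. For irreducible Hessians, the optimal rate equals the mean eigenvalue exactly under total frustration. This condition holds for all connected weak couplings outside three explicit families, and with high probability for Gaussian least squares.

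Three questions remain. We have not determined $\rho(H)$ for every Hessian that is only partly frustrated. We have not optimized the degree of the polynomial in Thm. 3. Finally, we do not know how much of the gain is available to a cheap adaptive rule that does not know $H$.

## A Summary of terminology and basic facts

### A.1 Words

We work in the coordinates $y=H^{1/2}x$, in which $|\cdot|_H$ is Euclidean. Put

$$a_i=H^{1/2}e_i/\sqrt{H_{ii}},\qquad E_i=a_ia_i^T,\qquad b_i=H^{-1/2}e_i .$$

The $a_i$ are unit vectors with Gram matrix $\hat H$, and $\sum_iH_{ii}E_i=H$. The transition matrix $g_t=H^{1/2}\Phi_tH^{-1/2}$ solves

$$\dot g_t=-M_tg_t,\qquad M_t=\sum_iu_i(t)H_{ii}E_i,\qquad 0\preceq M_t\preceq H.$$

The map $P_J$ becomes the orthogonal projection $Q_J$ onto $\operatorname{span}(b_i:i\in J)$. Its kernel is $\operatorname{span}(a_i:i\notin J)$.

A *word* is a finite product of matrices $e^{-t_jE_{i_j}}$ with $t_j\ge0$. Its *cost* is $\sum_j(1+t_j)$. The set $\mathcal W$ of words is closed under products and transposition. A word $g$ of cost $c$ satisfies $\|g\|\le1$, $\|g^{-1}\|\le e^c$ and $\det g\ge e^{-c}$. Since $H_{ii}\ge\lambda_1$, it is the transition matrix of a schedule of duration at most $c/\lambda_1$ that moves one coordinate at a time.

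### A.2 Compound matrices

For a matrix $Y$, let $\wedge^\ell Y$ be its matrix of $\ell\times\ell$ minors, acting on $\wedge^\ell\mathbb R^d$. Its norm is the product of the $\ell$ largest singular values of $Y$. Let $Y^{[\ell]}$ be the derivative of $\wedge^\ell(I+tY)$ at $t=0$. We use the standard fact that the matrices $Y^{[\ell]}$ have no common invariant subspace other than $0$ and $\wedge^\ell\mathbb R^d$.

For $|J|=\ell$, let $b_J$ be the unit vector along $\bigwedge_{i\in J}b_i$. Then $\wedge^\ell Q_J=b_Jb_J^T$, and the Gram matrix of the $b_J$ is the correlation matrix of $\wedge^\ell H^{-1}$. The range of $P_{J_0}$ is parametrized by the coordinates in $J_0$, which $P_{J_0}$ preserves. So the minor in (3) is the determinant of $P_{J_0}P_{J_m}\cdots P_{J_1}$ on this range. It equals

$$\big\langle b_{J_0},\wedge^\ell(Q_{J_m}\cdots Q_{J_1})\,b_{J_0}\big\rangle.\tag{5}$$

### A.3 Tests for frustration

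A symmetric matrix is unbalanced exactly when its graph has a cycle along which the product of the entries is negative (Harary, 1953). If all the sets in (5) have size $\ell$, then (5) equals

$$\langle b_{J_0},b_{J_1}\rangle\langle b_{J_1},b_{J_2}\rangle\cdots\langle b_{J_m},b_{J_0}\rangle.$$

Hence **level $\ell$ is frustrated whenever $\wedge^\ell H^{-1}$ is unbalanced.** In particular, it suffices that one of the following is unbalanced:

- **(T1)** the inverse of a principal submatrix of $H$ of size $d-\ell+1$;
- **(T2)** a Schur complement $H/H_L$ with $|L|=d-\ell-1$, where $H_L$ is the principal submatrix on $L$.

To see this, use the identity $\det G_{L\cup i,L\cup j}=\pm\det G_L\,(G/G_L)_{ij}$, whose sign is a product of a sign depending on $i$ and the same sign for $j$. For (T1), take $G=H^{-1}$ and $|L|=\ell-1$, so that $G/G_L=(H_{L^c})^{-1}$. For (T2), take $G=H$ and recall Jacobi's identity: $\wedge^\ell H^{-1}$ is conjugate to $\wedge^{d-\ell}H/\det H$ by a signed permutation. In both tests, (5) is the product of the correlation coefficients of the tested matrix along the cycle.

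## B Formal statement and proof of Thm. 1

For irreducible $H$, fix $\beta\ge d$ such that:

- $\hat H\succeq\beta^{-1}I$;
- the entries with $|\hat H_{ij}|\ge e^{-\beta}$ form a connected graph;
- each frustrated level has an instance of (3) with $m\le\beta$ and value at most $-e^{-\beta}$.

Such a $\beta$ exists and can be chosen to depend only on $\hat H$.

**Theorem 1.** *For irreducible $H$, the following are equivalent.*

*(i) $H$ is totally frustrated.*

*(ii) Every matrix of positive determinant has a positive multiple that is a transition matrix.*

*(iii) $\rho(H)=\bar\lambda$.*

*(iv) For every $x_0$, some schedule gives $|\Phi_tx_0|=O(e^{-\lambda_dt})$.*

*When they hold, there is $c\le\beta^{C}$, with $C$ absolute, such that for all $0<\varepsilon<1$,*

$$\max\Big\{\frac{\log(1/\varepsilon)}{\bar\lambda},\ \frac{2(1-\varepsilon)^2}{\lambda_1}\Big\}\le T(\varepsilon)\le\frac{\log(1/\varepsilon)}{\bar\lambda}+\frac c{\lambda_1}.\tag{6}$$

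*The lower bounds hold for every $H$.*

We first find a ball of words, and then a symmetric word $h$ with well separated eigenvalues. Frustration at level $\ell$ yields a word that exchanges the $\ell$-th and $(\ell+1)$-th eigendirections of $h$. These exchanges together produce all rotations. Conversely, an unfrustrated level gives an invariant cone that limits the rate.

Below, $p$ denotes a quantity $\beta^{C}$ with $C$ absolute. The exponent may increase from line to line, but does so only a bounded number of times. A word is *short* if its cost is at most $p$. A matrix is *robust* if every matrix within distance $e^{-p}$ of it is a short word. A product of $p$ short words is short. It is robust if one factor is robust, since the inverses of short words have norm at most $e^p$.

We also use Chebyshev's extremal inequality in the following form. For a real polynomial $\pi$ of degree at most $N$ and $0<r\le1$,

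$$\max_{[0,r]}|\pi|\ge(r/4)^N|\pi(1)|.\tag{7}$$

**Lemma 1.** *The matrices $gE_ig^{-1}$, for $g\in\mathcal W$ and $1\le i\le d$, span $\mathbb R^{d\times d}$. Moreover, a robust word exists.*

*Proof.* Let $\mathcal A_l$ be the convex hull of the matrices $\pm gE_ig^{-1}$, where $g$ is a product of at most $2l$ factors $e^{-E_j}$.

The operator $Y\mapsto e^{-E_i}Ye^{E_i}$ is diagonalizable with eigenvalues $e^{-1},1,e$. Its spectral projection for $e^{-1}$ is $Y\mapsto E_iY(I-E_i)$, which is therefore a fixed quadratic polynomial in that operator. Since $E_i$ has rank one,

$$E_iY=E_iY(I-E_i)+\langle a_i,Ya_i\rangle E_i .$$

By induction, every product of $l$ of the $E_i$ lies in $C^l\mathcal A_l$, with $C$ absolute.

Along a path from $i$ to $j$ in the connected graph above, this product is $a_ia_j^T$ times a number of modulus at least $e^{-\beta d}$. Every matrix of norm one is a combination of the $a_ia_j^T$ with coefficients of modulus at most $\beta$. So $\mathcal A_d$ contains a ball of radius $e^{-p}$ about $0$. This proves the first claim. It also shows that, for any proper subspace $V$, some generator of $\mathcal A_d$ is at distance at least $e^{-p}$ from $V$.

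Starting from $w_0=I$, choose generators $g_jE_{i_j}g_j^{-1}$ for $j=1,\dots,d^2$, and set

$$Y_j=w_{j-1}g_jE_{i_j}g_j^{-1}w_{j-1}^{-1},\qquad w_j=w_{j-1}g_je^{-E_{i_j}}.$$

At step $j$ we use the preceding observation with $V=w_{j-1}^{-1}\operatorname{span}(Y_1,\dots,Y_{j-1})w_{j-1}$. Every $w_j$ has cost $O(d^3)$. So each $Y_j$ is at distance at least $e^{-p}$ from the span of its predecessors.

Consider $F(t)=g_1e^{-t_1E_{i_1}}\cdots g_{d^2}e^{-t_{d^2}E_{i_{d^2}}}$ on $[0,2]^{d^2}$. At $t=(1,\dots,1)$ we have $\partial_jF=-Y_jF$, so the Jacobian determinant has modulus at least $e^{-p}$. All first and second partial derivatives of $F$ have norm at most $1$ on the cube. Thus the inverse Jacobian at this point has norm at most $e^p$. By the inverse function theorem, the image of $F$ contains a ball of radius $e^{-p}$. ∎

Let $\Delta_j$ denote the leading principal minor of order $j$, with $\Delta_0=1$.

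**Lemma 2.** *There is $p_0=\beta^C$ with the following property. For any orthogonal $O_1,O_2$, some robust $g$ satisfies $|\Delta_j(O_1gO_2)|\ge e^{-p_0}$ for all $j$.*

*Proof.* Let $g_0$ be robust and put $g(t)=(1-t)g_0+tO_1^TO_2^T$. Then $g(t)$ is robust for $0\le t\le r$, with $r=e^{-p}$. The polynomial $\prod_j\Delta_j(O_1g(t)O_2)$ has degree at most $d^2$ and equals $1$ at $t=1$. By (7), its modulus is at least $(r/4)^{d^2}$ at some $t\in[0,r]$. There each factor has modulus at most $1$, because words are contractions. ∎

**Lemma 3.** *(a) Each $Q_J$ is within $\varepsilon$ of a word of cost at most $p\log(e/\varepsilon)$, for $0<\varepsilon<1$.*

*(b) There is a robust symmetric positive definite $h$ whose eigenvalues satisfy $\mu_{j+1}\le\mu_j/2$ for all $j$.*

*Proof.* (a) Let $t=1/(2\beta d^2)$ and $g=\prod_{i\notin J}e^{-tE_i}$. This word fixes the range of $Q_J$ pointwise and preserves its kernel. On the kernel, $\sum_{i\notin J}E_i\succeq\beta^{-1}I$, since its eigenvalues there are those of a principal submatrix of $\hat H$. Expanding the product, $g$ has norm at most $1-t/\beta+d^2t^2=1-t/(2\beta)$ on the kernel. Now take powers of $g$.

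(b) For invertible $A$, let $\Gamma_j(A)\ge0$ be the logarithm of the ratio of its $j$-th and $(j+1)$-th largest singular values:

$$\Gamma_j(A)=2\log\|{\wedge^jA}\|-\log\|{\wedge^{j-1}A}\|-\log\|{\wedge^{j+1}A}\|.$$

Given invertible $A$ and $B$, apply Lemma 2 to the inner orthogonal factors of their singular value decompositions. We get a robust $g$ such that, for all $j$,

$$e^{-p_0}\|{\wedge^jA}\|\|{\wedge^jB}\|\le\|{\wedge^j(AgB)}\|\le\|{\wedge^jA}\|\|{\wedge^jB}\|.$$

Hence $\Gamma_j(AgB)\ge\Gamma_j(A)+\Gamma_j(B)-2p_0$.

By (a) with $|J|=j$, there are short words $T_j$ with $\Gamma_j(T_j)\ge2dp_0$. Choosing the inserted factors one after another gives a robust $G=T_1g_1T_2g_2\cdots T_{d-1}g_{d-1}$ with $\Gamma_j(G)\ge1$ for all $j$. Take $h=G^TG$. ∎

A *monomial* matrix is a permutation matrix times an invertible diagonal matrix.

**Lemma 4.** *Let level $\ell$ be frustrated. Let $h$ be a symmetric interior point of $\mathcal W$ with eigenvalues $\mu_1>\dots>\mu_d>0$. Some word is monomial in the eigenbasis of $h$, with permutation $(\ell\ \ \ell+1)$. If $h$ is as in Lemma 3, this word can be taken robust.*

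*Proof.* We prove the quantitative statement. For the other one, read "word" for "short word" and "interior point" for "robust", and ignore the size estimates. All matrices are written in an orthonormal eigenbasis of $h$.

*Step 1: a robust word with $\Delta_\ell=0$.* Let $w$ be the wedge product of the first $\ell$ basis vectors, and take $J_0,\dots,J_m$ from (3). Lemma 2 gives a short $g_1$ with $|\langle b_{J_0},\wedge^\ell g_1\,w\rangle|\ge e^{-p}$. The number

$$\Delta_\ell\big(g_1^TQ_{J_0}Q_{J_m}\cdots Q_{J_1}Q_{J_0}g_1\big)$$

is the square of this inner product times (5). So it is at most $-e^{-p}$.

The function $\Delta_\ell$ is $d$-Lipschitz on contractions. Replacing the projections by words, using Lemma 3(a), gives a short word with $\Delta_\ell<0$. Scaling all its parameters $t_j$ to zero connects it to $I$ through short words. One of these has $\Delta_\ell=0$. Multiplying it by the diagonal matrix $h$ gives a robust word $g(0)$ with $\Delta_\ell=0$.

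*Step 2: making the other minors nonzero.* Let $g(1)$ be the permutation matrix of $(\ell\ \ \ell+1)$. It has $\Delta_\ell=0$, and $|\Delta_j|=1$ for $j\ne\ell$.

The leading $\ell\times\ell$ blocks of $g(0)$ and $g(1)$ are singular. Each therefore factors as an $\ell\times(\ell-1)$ contraction times an $(\ell-1)\times\ell$ contraction; for $\ell=1$ the block is zero. Interpolate these factors, and all entries outside the block, linearly. This gives a quadratic curve $g(t)$ of bounded speed on which $\Delta_\ell=0$.

Apply (7) to $\prod_{j\ne\ell}\Delta_j(g(t))$, as in Lemma 2. We obtain a robust $g$ with

$$\Delta_\ell(g)=0,\qquad|\Delta_j(g)|\ge e^{-p}\quad(j\ne\ell).$$

*Step 3: removing the triangular factors.* Perform Gaussian elimination on $g$ with a $2\times2$ pivot at positions $\ell,\ell+1$ and scalar pivots elsewhere. The corner entry of the $2\times2$ pivot is $\Delta_\ell/\Delta_{\ell-1}=0$, so this pivot has the form

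$$\begin{pmatrix}0&\xi\\ \zeta&\omega\end{pmatrix}=\begin{pmatrix}0&\xi\\ \zeta&0\end{pmatrix}\begin{pmatrix}1&\omega/\zeta\\0&1\end{pmatrix},\qquad \xi\zeta=-\Delta_{\ell+1}/\Delta_{\ell-1}.$$

Hence $g=N_-SN_+$, where $S$ is monomial with permutation $(\ell\ \ \ell+1)$, and $N_-,N_+$ are lower and upper triangular with unit diagonal. The leading blocks inverted during the elimination are contractions with determinant at least $e^{-p}$ in modulus. So $\|N_\pm\|\le e^p$.

Put $N_{-,q}=h^qN_-h^{-q}$ and $N_{+,q}=h^{-q}N_+h^q$. Their off-diagonal entries have modulus at most $2^{-q}e^p$. For some $q\le p$, the matrices $hN_{-,q}^{-1}$ and $N_{+,q}^{-1}h$ are thus close enough to $h$ to be robust. The monomial matrix

$$h^{q+1}Sh^{q+1}=(hN_{-,q}^{-1})\,(h^qgh^q)\,(N_{+,q}^{-1}h)$$

is then robust. ∎

**Lemma 5.** *If $H$ is totally frustrated, then (ii) holds, and every rotation has a positive multiple that is a short word.*

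*Proof.* Call a matrix *available* if a positive multiple of it is a short word. Take $h$ from Lemma 3 and work in its eigenbasis. The product $S$ of the words from Lemma 4 for $\ell=1,\dots,d-1$ is robust and monomial, and its permutation is a $d$-cycle.

Therefore $S^{2d}=\theta I$ with $0<\theta\le1$. This word is robust, so every matrix within $e^{-p}$ of $I$ is available. Finite products of such matrices exhaust the connected group of matrices of positive determinant. This proves (ii).

The matrix $(Sh)^{2d}$ is also a positive scalar. So $h^{-1}$, which is a positive multiple of $(Sh)^{2d-1}S$, is available. For $i\ne j$ and $q\in\mathbb Z$,

$$I+te_ie_j^T=h^q\big(I+t(\mu_j/\mu_i)^qe_ie_j^T\big)h^{-q}.$$

Taking $q$ of the appropriate sign with $|q|\le p$, we see that all these shears with $|t|\le1$ are available.

A rotation of a coordinate plane by an angle $|\phi|\le\pi/2$ is a product of three shears, with parameters $-\tan(\phi/2)$, $\sin\phi$ and $-\tan(\phi/2)$. Every rotation of $\mathbb R^d$ is a product of at most $d^2$ such plane rotations. ∎

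The last lemma gives the obstruction.

**Lemma 6.** *Suppose level $\ell$ is not frustrated, and let $w=v_1\wedge\dots\wedge v_\ell$. Then $\lambda_\ell<\lambda_{\ell+1}$. Moreover, there is $\alpha>0$ such that $z_t=\wedge^\ell g_t\,w$ satisfies $\langle w,z_t\rangle\ge\alpha|z_t|$ for every schedule and every $t$.*

*Proof.* Fix $J_0$ of size $\ell$. Let $\mathcal K$ be the closed convex cone generated by all vectors $\wedge^\ell(Q_{J_m}\cdots Q_{J_1})b_{J_0}$. It contains $b_{J_0}$, and by (5) it lies in the half-space $\langle b_{J_0},\cdot\rangle\ge0$. It is preserved by the orthogonal projections

$$\Pi_i=\wedge^\ell(I-E_i)=I-E_i^{[\ell]},$$

because $I-E_i=Q_{\{i\}^c}$.

A subspace invariant under all $\Pi_i$ is invariant under $\wedge^\ell g^{\pm1}$ for every word $g$, and hence under every $(gE_ig^{-1})^{[\ell]}$. By Lemma 1 and App. A.2, it is zero or the whole space. Applying this to $\mathcal K\cap-\mathcal K$ and $\mathcal K-\mathcal K$ shows that $\mathcal K$ contains no line and has nonempty interior. The dual cone $\mathcal K^*$ has the same two properties and is also invariant.

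The positive semidefinite operator

$$\mathcal B=\sum_iH_{ii}\Pi_i=(\operatorname{tr}H)I-H^{[\ell]}$$

preserves both cones. So does the projection $\lim_q(\mathcal B/\|\mathcal B\|)^q$ onto its top eigenspace $V$. In particular, $V\cap\mathcal K^*\ne\{0\}$.

Take any nonzero $w'\in V\cap\mathcal K^*$. If $z\in\mathcal K$ and $\langle w',z\rangle=0$, then the nonnegative numbers $H_{ii}\langle w',\Pi_iz\rangle$ sum to zero. So the set of such $z$ is invariant under every $\Pi_i$. Its span is a proper invariant subspace, hence zero. Therefore $w'$ is an interior point of $\mathcal K^*$.

If $\dim V\ge2$, a path in $V\setminus\{0\}$ from $w'$ to $-w'$ would meet the boundary of $\mathcal K^*$, which we have just excluded. Thus $V=\mathbb Rw$ and $\lambda_\ell<\lambda_{\ell+1}$.

After replacing $\mathcal K$ by $-\mathcal K$ if necessary, we have $\langle w,z\rangle\ge\alpha|z|$ on $\mathcal K$. Projecting a nonzero element of $\mathcal K$ onto $V$ shows that $w\in\mathcal K$. Finally, $\dot z_t=\sum_iu_iH_{ii}(\Pi_i-I)z_t$. Once the scalar part is factored out, the iterated-integral series for $z_t$ has all its terms in $\mathcal K$. So $z_t\in\mathcal K$. ∎

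### Proof of Theorem 1

*Lower bounds.* Let $\mathcal D=\int_0^T\sum_i(1-u_i)H_{ii}\,dt\ge0$. Liouville's formula gives

$$d\log\|g_T\|\ge\log\det g_T=-T\operatorname{tr}H+\mathcal D.\tag{8}$$

This proves $\rho\le\bar\lambda$ and the first lower bound in (6).

For the second, let $y_t=g_tv_1$. Then $\int_0^T\langle y_t,M_ty_t\rangle dt\le\frac12$ and $\langle v_1,M_tv_1\rangle\le\lambda_1$. If $|y_T|\le\varepsilon$, the Cauchy–Schwarz inequality gives

$$1-\varepsilon\le\int_0^T\langle v_1,M_ty_t\rangle\,dt\le\sqrt{\lambda_1T/2}.$$

*(i) implies the rest.* Lemma 5 gives (ii). Assume (ii), and choose signs so that $Rv_j=\pm v_{j+1}$, with indices modulo $d$, defines a rotation. Letting $\tau\to\infty$ in (4) gives (iii). For (iv), map the initial point to a multiple of $v_d$ and then use $U=I$.

By Lemma 5, we may take $\theta R$ to be a word of cost at most $c_1\le p$. Taking $d\tau=\log(1/\varepsilon)/\bar\lambda$ in (4) proves the upper bound in (6). We set $c=d(c_1+1)$.

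*If (i) fails, so do (iii) and (iv).* Let level $\ell$ be unfrustrated. By Lemma 6,

$$\frac d{dt}\langle w,z_t\rangle=-s_\ell\langle w,z_t\rangle+\sum_i(1-u_i)H_{ii}\langle w,E_i^{[\ell]}z_t\rangle\ge-\Big(s_\ell+\frac1\alpha\sum_i(1-u_i)H_{ii}\Big)\langle w,z_t\rangle.$$

Hence $\ell\log\|g_T\|\ge-s_\ell T-\mathcal D/\alpha$. Multiplying by $\alpha$ and adding (8),

$$\rho(H)\le\frac{\alpha s_\ell+\operatorname{tr}H}{\alpha\ell+d}<\bar\lambda .$$

The last inequality holds because $\lambda_\ell<\lambda_{\ell+1}$.

Next, $\langle w,z_t\rangle/|z_t|$ is the product of the cosines of the principal angles between $\operatorname{span}(v_1,\dots,v_\ell)$ and its image under $g_t$. Each cosine is thus at least $\alpha$. For $y_t=g_tv_1$ this gives

$$\langle y_t,M_ty_t\rangle\le\langle y_t,Hy_t\rangle\le\big(\lambda_d-\alpha^2(\lambda_d-\lambda_\ell)\big)|y_t|^2 .$$

So $y_t$ cannot decay at the rate $\lambda_d$. ∎

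## C Proof of Thm. 2

### C.1 Partial frustration

Fix $\tau>0$ and let $g$ range over the open ball of words from Lemma 1. The map $g\mapsto h=g^Te^{-\tau H}g$ is open as a map into the symmetric matrices. So we can choose $g$ for which $h$ has distinct eigenvalues $\mu_1>\dots>\mu_d$. Since $g$ is a contraction, $\mu_j\le e^{-\tau\lambda_j}$.

By the Lie–Trotter formula, $e^{-\tau H}$ is a limit of words $w_q$. Writing $e^{-\tau H}g=w_q(w_q^{-1}e^{-\tau H}g)$ for large $q$ shows that $h$ is an interior point of $\mathcal W$. It is also the transition matrix of a schedule of duration at most $\tau+\tau_0$, where $\tau_0$ does not depend on $\tau$.

By Lemma 4, some word $S$ is monomial in the eigenbasis of $h$, permutes the first $\ell$ axes cyclically, and preserves each of the others. Then $(Sh^q)^\ell$ is diagonal, with entries $O((\mu_1\cdots\mu_\ell)^q)$ as $q\to\infty$. It is realized in time at most $\ell q(\tau+\tau_0)+O(1)$. Hence $\rho\ge\tau s_\ell/(\ell(\tau+\tau_0))$. Letting $\tau\to\infty$ proves (a).

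### C.2 Balanced Hessians

After changing the signs of some coordinates, we may assume that $H$ has nonpositive off-diagonal entries. By the Perron–Frobenius theorem we can take $v_1\ge0$ entrywise.

Start from $x_0=v_1$. The gradient $\xi_t=Hx_t$ solves $\dot\xi_t=-HU_t\xi_t$. This system has nonnegative off-diagonal coefficients, so $\xi_t\ge0$ entrywise. Therefore

$$\frac d{dt}\,v_1^Tx_t=-v_1^TU_t\xi_t\ge-v_1^T\xi_t=-\lambda_1v_1^Tx_t .$$

This proves (b).

### C.3 Weak coupling

Put $Z=-B$, and let $\ell$ be the least index for which $Z^{[\ell]}$ is balanced. It exists because $Z^{[d]}$ is a scalar. We first prove the limit with this $\ell$, and then compute $\ell$.

*Lower bound.* The correlation matrix of $H=A+\epsilon B$ is $I-\epsilon Z'$, where $Z'$ has the signs of $Z$. Thus

$$\wedge^j\hat H^{-1}=I+\epsilon Z'^{[j]}+O(\epsilon^2).$$

For $j<\ell$ and small $\epsilon$, this matrix has a negative cycle. By App. A.3, level $j$ is frustrated. So $\rho(H)\ge s_\ell/\ell$ by (a), and this converges to the stated mean.

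*Upper bound.* Each off-diagonal entry of $-(U_tH)^{[\ell]}$ is the corresponding entry of $\epsilon Z^{[\ell]}$ times some $u_i\ge0$. After one fixed change of signs, all these entries are nonnegative. Comparison with the diagonal part of the system gives, for every $|J|=\ell$,

$$\|\Phi_T\|^\ell\ge(\wedge^\ell\Phi_T)_{J,J}\ge\exp\Big(-T\sum_{i\in J}A_{ii}\Big).$$

Choose $J$ to index the $\ell$ smallest diagonal entries.

*The value of $\ell$.* Clearly $\ell=1$ exactly when $Z$ is balanced. Suppose it is not. Its graph is then either a cycle or has a vertex of degree at least three.

For a cycle, relabel and change signs so that $Z_{i,i+1}>0$ and $Z_{1d}<0$. In the basis $e_i\wedge e_j$ with $i<j$, moving an index along an edge $(i,i+1)$ preserves the order of the two indices. Moving it along $(1,d)$ reverses the order. So all off-diagonal entries of $Z^{[2]}$ are nonnegative, and $\ell=2$.

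Otherwise, relabel so that vertex $4$ is adjacent to $1$, $2$ and $3$. For $2\le j\le d-2$, fix $j-2$ indices larger than $4$, and move the remaining ordered pair as follows:

$$(1,2)\to(4,2)\to(3,2)\to(3,4)\to(3,1)\to(4,1)\to(2,1).$$

This closed walk uses each of the three edges twice and exchanges two factors of the wedge product. The product of the entries of $Z^{[j]}$ along it is $-(Z_{14}Z_{24}Z_{34})^2<0$. So $Z^{[j]}$ is unbalanced.

Finally, $Z^{[d-1]}$ is conjugate by a signed permutation to $(\operatorname{tr}Z)I-Z=B$. Thus $\ell=d-1$ if $B$ is balanced, and $\ell=d$ if it is not. ∎

## D Proof of Thm. 3

Frustration and $\beta$ depend only on $\hat H$. We may therefore assume that $H\sim\mathrm{Wis}_d(n)$, the law of the Gram matrix of $d$ independent standard Gaussian vectors in $\mathbb R^n$. In this appendix $c$ and $C$ are positive absolute constants. A *negative triangle* is a cycle of length three with negative product.

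We use two standard facts about $W\sim\mathrm{Wis}_m(n)$ with $n\ge m$ (Muirhead, 1982, Thms. 3.2.10 and 3.2.11).

- If $W$ is partitioned with $W_{22}$ of size $q$, then $W/W_{22}$, $W_{12}W_{22}^{-1/2}$ and $W_{22}$ are independent. The first has law $\mathrm{Wis}_{m-q}(n-q)$, and the second has independent standard Gaussian entries.
- If $V$ is a fixed matrix with two orthonormal rows, then $(VW^{-1}V^T)^{-1}\sim\mathrm{Wis}_2(n-m+2)$.

**Lemma 7.** *For $W\sim\mathrm{Wis}_m(n)$ and $n\ge m\ge4$, the probability that $W^{-1}$ has no negative triangle is at most $Cm^{-1/2}$.*

*Proof.* Let $q=m-2$ and let $Y$ be the upper right $2\times q$ block of $W^{-1}$. Almost surely $(W^{-1})_{12}\ne0$. So it suffices that the products $Y_{1j}Y_{2j}$ take both signs.

We first bound the ratio $\chi$ of the two singular values of $Y$. Put $S_1=W/W_{22}$. Write $W_{12}W_{22}^{-1/2}=S_2^{1/2}V$, where $V$ has orthonormal rows, and put $S_3=(VW_{22}^{-1}V^T)^{-1}$. Then

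$$YY^T=S_1^{-1}S_2^{1/2}S_3^{-1}S_2^{1/2}S_1^{-1}.$$

The $S_i$ are independent $2\times2$ Wishart matrices with at least two degrees of freedom. Their condition numbers satisfy $\chi\le\kappa_1\sqrt{\kappa_2\kappa_3}$.

The eigenvalue density of $\mathrm{Wis}_2(\nu)$ is proportional to $(l_1l_2)^{(\nu-3)/2}|l_1-l_2|e^{-(l_1+l_2)/2}$. Integrating it gives, for $x\ge1$,

$$\mathbb P(\kappa_i>x)=\Big(\frac{2\sqrt x}{1+x}\Big)^{\nu-1}\le2x^{-1/2}.$$

By independence,

$$\mathbb P(\chi>x)\le2x^{-1/2}\,\mathbb E(\kappa_2\kappa_3)^{1/4}\le Cx^{-1/2}.\tag{9}$$

Now condition on $YY^T$. The angle $\phi$ between the rows of $Y$ satisfies $\sin\phi\ge1/\chi$. The law of $Y$ is invariant under orthogonal transformations on the right. So the directions of its rows are distributed as those of $\xi$ and $\zeta+\alpha\xi$. Here $\xi,\zeta$ are independent standard Gaussians in $\mathbb R^q$, and $\alpha$ is the number that makes the angle equal to $\phi$.

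Decomposing $\zeta$ along and across $\xi$ gives $|\alpha||\xi|\le|\zeta|/\sin\phi$. Hence $|\alpha|\le2\chi$ outside an event of probability $Ce^{-cq}$.

The sign of $Y_{1j}Y_{2j}$ is that of $\alpha+\zeta_j/\xi_j$. The ratios $\zeta_j/\xi_j$ are independent Cauchy variables. Except with probability $2e^{-cq/\chi}$, one of them exceeds $2\chi$ and another is below $-2\chi$. Finally, (9) gives $\mathbb Ee^{-cq/\chi}\le Cq^{-1/2}$. ∎

### Proof of Theorem 3

*High levels.* Three independent standard Gaussian vectors in $\mathbb R^\nu$ have inner products of negative product with positive probability, for each $\nu\ge2$. By the central limit theorem this probability tends to $1/2$ as $\nu\to\infty$. It is therefore at least $c$ for all $\nu\ge2$.

A matrix in (T2) has law $\mathrm{Wis}_{\ell+1}(n-d+\ell+1)$. Using disjoint triples, it has a negative triangle except with probability $(1-c)^{\lfloor(\ell+1)/3\rfloor}$. For a suitable $C$, these probabilities sum to $O(1/d)$ over $\ell\ge C\log d$.

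*Low levels.* For $\ell<C\log d$, apply Lemma 7 to a matrix in (T1). The total failure probability is $O(d^{-1/2}\log d)$.

*The size of $\beta$.* We have tested one fixed matrix per level. Its off-diagonal correlation coefficients, and those of $H$, are partial correlations up to sign. Each is distributed as the cosine of the angle between two independent Gaussian vectors in a dimension between $2$ and $n$. So each has modulus below $t$ with probability at most $C\sqrt n\,t$. There are at most $d^3$ of them. With probability $1-O(1/d)$, all have modulus at least $n^{-1/2}d^{-4}$.

Also, $(\hat H^{-1})_{ii}$ is distributed as $1+\chi^2_{d-1}/\chi^2_{n-d+1}$, with independent chi-squared variables. It exceeds $1+d^5$ with probability at most $d^{-2}$. So $\operatorname{tr}\hat H^{-1}\le d+d^6$ with probability at least $1-1/d$.

On the intersection of these events we can take $\beta=C(d^6+\log n)$. Thm. 1 completes the proof. ∎

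## E Noise estimates and proofs for SGD

### E.1 The bound (2)

The mean of $X_T$ is $\Phi_Tx_0$. Put $\Psi_t=\Phi_T\Phi_t^{-1}$. Since $U_t^2\preceq U_t$, the covariance of $X_T$ is at most $\eta\|\Sigma\|\int_0^T\Psi_tU_t\Psi_t^T\,dt$. The integrand equals $\frac12\frac d{dt}(\Psi_tH^{-1}\Psi_t^T)$. So the covariance is at most $\frac12\eta\|\Sigma\|H^{-1}$, which gives (2).

### E.2 Proof of Theorem 4

(a) In the coordinates $y$, step $j$ is $I-\eta M_j$, where $M_j=H^{1/2}U_jH^{1/2}$. We have $I-\eta M_j\succeq I-\eta H\succeq0$. Taking determinants gives the lower bound.

A step that moves only coordinate $i$ is $I-\eta uH_{ii}E_i$. Hence $e^{-tE_i}$ is exactly a product of $\lceil t/(\eta H_{ii})\rceil\le(1+t)/(\eta\lambda_1)$ admissible steps. So the word $\theta R$ from the proof of Thm. 1 takes at most $c_1/(\eta\lambda_1)$ steps. As in (4),

$$\big(\theta R(I-\eta H)^q\big)^d=\pm\theta^d\det(I-\eta H)^q\,I.$$

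Take $q=\lfloor k/d-c_1/(\eta\lambda_1)\rfloor\ge(k-k_0)/d$, and use $U=0$ for any remaining steps.

(b) Let $\xi_j=\nabla f(x_j)-\nabla f_{\gamma_j}(x_j)$ and $G_j=(I-\eta M_{k-1})\cdots(I-\eta M_j)$, with $G_k=I$. Then

$$y_k=G_0y_0+\eta\sum_{j<k}G_{j+1}H^{1/2}U_j\xi_j ,$$

and the terms of the sum are martingale differences. Since $\eta M_j\preceq I-(I-\eta M_j)^2$,

$$\eta\,G_{j+1}M_jG_{j+1}^T\preceq G_{j+1}G_{j+1}^T-G_jG_j^T .$$

Summing over $j$ and taking traces,

$$\mathbb E|y_k-G_0y_0|^2\le\eta d\max_{j<k}\mathbb E|\xi_j|^2\le C\eta\Big(1+\max_{j<k}\mathbb E|y_j|^2\Big).$$

For small $\eta$ and $|y_0|\le1$, induction gives $\mathbb E|y_k|^2\le2$. Thus, uniformly over schedules and $k$,

$$\tfrac12|G_0y_0|^2\le\mathbb Ef(x_k)\le\tfrac12|G_0y_0|^2+K_0\eta .$$

For $K>K_0$, the formula for $t^*$ follows from (a), because $-\frac1d\log\det(I-\eta H)=\eta\bar\lambda+O(\eta^2)$.

For one given initial point, every schedule has $|G_0y_0|\ge(1-\eta\lambda_d)^k|y_0|$. This rate is attained by rotating $y_0$ onto the direction $v_d$, which takes $O(1/\eta)$ steps, and then using $U=I$. For scalar schedules, the least value of $\|G_0\|$ is $(1-\eta\lambda_1)^k$. ∎

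### E.3 Proof of Theorem 5

Assume $x_*=0$ and $f(0)=0$, and let $\mu$ be the strong convexity constant. Fix $r<r'<\rho(H)$. Transition matrices depend continuously on $U\in L^1$. So there is a continuous schedule on some interval $[0,\tau]$ with $U_t\succeq\delta I$ for some $\delta>0$, and with $\|\Phi_\tau\|_H<e^{-r'\tau}$. Sample it at times $0,\eta,\dots,(N-1)\eta$, where $N=\lfloor\tau/\eta\rfloor$, and repeat periodically.

*High moments.* Let $F_k=f(x_k)+\eta\sigma_*^2$ and $D_k=F_{k+1}-F_k$. Smoothness and strong convexity give

$$\mathbb E[D_k\mid x_k]\le-2\mu\delta\eta f(x_k)+C\eta^2\big(f(x_k)+\sigma_*^2\big),$$

$$D_k^2\le C\eta^2F_k\big(f(x_k)+\sigma_*^2\big)\le C\eta F_k^2 .$$

Fix an integer $q\ge2$ with $q\mu\delta\ge2r$. Expanding $(F_k+D_k)^q$ and using Young's inequality, for small $\eta$ we get

$$\mathbb E[F_{k+1}^q\mid x_k]\le(1-q\mu\delta\eta)F_k^q+C\eta(\eta\sigma_*^2)^q .$$

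Hence

$$\mathbb E|x_k|^{2q}\le Ce^{-2rk\eta}+C\eta\sigma_*^2.\tag{10}$$

*One period.* Start a period at $x$. Let $x_+$ be the result of its $N$ stochastic steps, and let $\bar x_+$ be the result with exact gradients. Since $N\eta\le\tau$, the discrete Gronwall inequality gives

$$\mathbb E|x_+-\bar x_+|^2\le C\eta(|x|^2+\sigma_*^2),\qquad|\bar x_+-\Phi_\tau x|\le\big(\omega(|x|)+o(1)\big)|x|.$$

Here $\omega$ is bounded and tends to zero at the origin, because $\nabla^2f$ is bounded and continuous. The term $o(1)$ is the Euler error for the linear equation as $\eta\to0$, and does not depend on $x$.

For every $\epsilon>0$ we have $\omega(|x|)^2|x|^2\le\epsilon|x|^2+C_\epsilon|x|^{2q}$. The bound on $\|\Phi_\tau\|_H$ is strict, so for small $\eta$,

$$\mathbb E|x_+|_H^2\le e^{-2r'N\eta}|x|_H^2+C|x|^{2q}+C\eta\sigma_*^2 .$$

Insert (10) and iterate. Since $r<r'$, this proves the claim when $k$ is a multiple of $N$. Within a period, the second moment grows by at most a constant factor plus $C\eta\sigma_*^2$. ∎
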